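\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}
\newcommand{\gA}{\mathcal{A}}
\newcommand{\gD}{\mathcal{D}}
\newcommand{\gH}{\mathcal{H}}
\newcommand{\gS}{\mathcal{S}}
\newcommand{\KL}{D_{\rm KL}}

\title{On a Short Proof of the Entropy Regularization Bound in LLM-RL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An entropy bonus improves the optimization of a policy at the price of a bias. For large language models (LLMs), \citet{shen2025} quantified this trade-off: the suboptimality of a softmax policy on a query is at most a multiple of the squared gradient norm, plus a bias determined by the sparsity of the optimal responses. In this work, we prove that bound with one directional derivative. We write down a perturbation of the logits that moves the response distribution straight toward that of any given policy. Differentiating along it and completing a square gives the result. The proof uses no policy gradient theorem, no Q-function, no performance difference lemma and no spectral estimate for the softmax Jacobian. It also removes a factor exponential in the response length from the gradient term. The same direction proves the companion suboptimality bound without regularization.
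\end{abstract}

\section{Introduction}
Entropy regularization \citep{williams1991} is a standard way to keep a policy exploring in reinforcement learning (RL). Its benefit for softmax policies is usually explained by a non-uniform \L{}ojasiewicz inequality, which bounds the regularized optimality gap by the squared gradient norm \citep{mei2020}. \citet[Proposition 2]{shen2025} carried this inequality over to token generation and added a bias estimate. The resulting bound is the main theoretical result of that paper and motivates its clamped entropy bonus.

The existing proof is long. It derives a formula for each coordinate of the regularized gradient, decomposes the optimality gap over states, and introduces a soft-greedy policy at each state. The gap and the gradient are then each compared with a centered difference between Q-values and logits, using two estimates from \citet{mei2020}.

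In this work, we observe that the gradient is needed in only one direction. The objective is an explicit concave function of the response distribution, so it suffices to find a change of logits that moves this distribution along a given line. The token-by-token increments of a likelihood ratio do this. Our contribution has two parts:
\begin{itemize}
\item \textbf{A short proof of the entropy-regularized bound.} The proof consists of Lemma~\ref{lem:direction} and Appendix~\ref{app:reg}, and relies only on elementary calculus. It gives the bound of \citet{shen2025} with the same bias and with the gradient term divided by $1+|\gA|+\dots+|\gA|^{H-1}$, where $\gA$ is the vocabulary and $H$ is the response length.
\item \textbf{A common argument with and without regularization.} With the entropy coefficient set to zero, the same lemma gives the suboptimality bound of \citet[Proposition 1(II)]{shen2025}. For completeness we also treat the auxiliary estimate in part (I) of that proposition, which needs a normalization of the rewards.
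\end{itemize}

\subsection{Related works}
\textbf{\L{}ojasiewicz inequalities for softmax policies.} The argument of \citet{shen2025} is adapted from \citet[Lemma 15]{mei2020}. Several later proofs treat other settings. \citet{labbi2026} compute the gradient and compare both it and the gap with a centered residual. \citet{chen2026} use the Fisher information matrix and an inequality between KL divergence and logits. \citet[Lemma 31]{dai2026} express each block of the gradient through the Q-function and the softmax Jacobian. \citet[Lemmas 27--28]{zhang2026} prove an inequality for directly parameterized policies and transfer it through that Jacobian. These proofs all bound the logit gradient from below by analyzing a formula for it, a step that is absent here. Some of them cover stochastic transitions and other regularizers, which we do not. Constants with no explicit state-count factor already appear in \citet{labbi2026} and \citet{dai2026}.

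\textbf{Hidden convexity in RL.} The idea closest to ours is to use concavity in the occupancy measure, due to \citet{zhang2020}. \citet[Proposition 2]{fatkhullin2024} show in general that hidden strong convexity implies gradient domination. Their statement assumes a reparameterization with a Lipschitz inverse, which the softmax is not. We follow the same principle, but lift a single tangent vector explicitly and compare its length with the KL divergence state by state. This keeps the state weights in the constant of \citet{shen2025}. The weighted sum of divergences that we use is known in game theory as the dilated KL divergence (see, e.g., \citealp{bai2022}). Our Lemma~\ref{lem:direction} could also be obtained by combining regularized versions of the policy gradient theorem \citep{sutton1999} and the performance difference lemma \citep{kakade2002}, as is usual in proofs of gradient domination \citep{agarwal2021,bhandari2024}. The simplification is that it has a direct proof which needs neither.

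\section{Preliminaries}\label{sec:prelim}
In this section, we recall the setting of \citet{shen2025} and write its objectives as sums over responses. The norm $\|\cdot\|$ is Euclidean, and $0\log0=0$.

\textbf{Token generation.} A query $s_0$ is drawn uniformly from a finite dataset $\gD$. At steps $t=0,\dots,H-1$, a policy draws a token $a_t$ from a finite set $\gA$, receives $r(s_t,a_t)\in[0,1]$, and moves to the concatenation $s_{t+1}=s_ta_t$. We identify the response $y=(a_0,\dots,a_{H-1})$ with $s_H$ and write $R(y)=\sum_t r(s_t,a_t)$. The possible states $s_0,\dots,s_{H-1}$ form a tree $\gS(s_0)$ of size $\sum_{t<H}|\gA|^t$.

As in the proofs of \citet{shen2025}, each state can occur at only one time step. Equivalently, distinct queries have disjoint trees. This holds whenever the state marks the end of the query, and Proposition~\ref{prop:reg} is false without it (Appendix~\ref{app:toy}).

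\textbf{Softmax policies.} The policy is $\pi_\theta(a|s)=\exp(\theta_{s,a})/\sum_b\exp(\theta_{s,b})$, and gradients are taken in the logits $\theta$. Given $s_0$, let $p(s)>0$ be the probability that $\pi_\theta$ generates the prefix $s$:
\[
p(s_0)=1,\qquad p(sa)=p(s)\,\pi_\theta(a|s).
\]
We write $q$ for the same probabilities under a second policy $\pi'$, which need not be a softmax.

\textbf{RL objectives.} For $\lambda\ge0$, the entropy-regularized value on a query is
\begin{equation}\label{eq:value}
V_\lambda^{\pi'}(s_0)=\sum_y q(y)\big(R(y)-\lambda\log q(y)\big).
\end{equation}
Its average over queries is $V_\lambda^{\pi'}(\gD)=V^{\pi'}(\gD)+\lambda\gH(\pi')$, where $V=V_0$ is the expected reward and $\gH$ is the average entropy of the response. Let $\pi^*$ maximize $V^\pi(\gD)$ and let $\pi_\lambda^*$ maximize $V_\lambda^\pi(\gD)$.

Any distribution on responses is generated by a policy, namely its next-token conditionals, and a policy can be chosen separately on each tree. Hence $\pi^*$ and $\pi_\lambda^*$ are optimal for every query. In particular, $V^{\pi^*}(s_0)=\max_yR(y)$, and the set of responses that optimal policies can generate is $\gA_H^*(s_0)=\arg\max_yR(y)$.

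\textbf{The constants.} The two constants of \citet{shen2025} are
\begin{equation}\label{eq:constants}
C^{\pi_\theta}(s_0)=\frac{\max_{y\in\gA_H^*(s_0)}p(y)}{\sqrt H\,|\gD|},\qquad
C_\lambda^{\pi_\theta}(s_0)=\frac1{|\gS(s_0)|}\min_{t,\,s\in\gS(s_0)}
\frac{\big(\mathbb P_t^{\pi_\theta}(s)\min_a\pi_\theta(a|s)\big)^2}{\mathbb P_t^{\pi_\lambda^*}(s|s_0)}.
\end{equation}
Here $\mathbb P_t^\pi$ is the law of $s_t$ under $\pi$, and the minimum is over pairs with a positive denominator. For such pairs, $\mathbb P_t^{\pi_\theta}(s)=p(s)/|\gD|$.

\section{Performance bounds from one directional derivative}\label{sec:bounds}
In this section, we state the bounds and describe the direction behind them. The proofs are in the appendix. We begin with the case of no entropy bonus. Let $m(s)$ be the expectation of $R$ under $\pi_\theta$ given the prefix $s$, and let $L=\max_{s,a,b}|m(sa)-m(sb)|$, with $s$ ranging over all the trees.

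\begin{proposition}[Bounds without an entropy bonus]\label{prop:unreg}
For a softmax policy, the following hold.
\begin{enumerate}[label=\upshape(\Roman*)]
\item $\|\nabla V^{\pi_\theta}(\gD)\|\le L\,\gH(\pi_\theta)$.
\item If $\|\nabla V^{\pi_\theta}(\gD)\|\le\epsilon$, then $V^{\pi^*}(s_0)-V^{\pi_\theta}(s_0)\le\epsilon/C^{\pi_\theta}(s_0)$ for every $s_0\in\gD$.
\end{enumerate}
\end{proposition}

Part (II) is exactly the bound of \citet{shen2025}. Part (I) is stated there with $2$ in place of $L$. That version follows when all advantages have magnitude at most $1$, since then $L\le2$. This includes the usual case of an outcome reward in $[0,1]$. For general per-token rewards one has $L\le H$, and the constant $2$ can fail (Appendix~\ref{app:toy}). The main result, stated next, does not use part (I).

\begin{proposition}[Bound with an entropy bonus]\label{prop:reg}
Let $\lambda>0$ and let $\pi_\theta$ be a softmax policy with $\|\nabla V_\lambda^{\pi_\theta}(\gD)\|\le\epsilon$. Then for every $s_0\in\gD$,
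\begin{equation}\label{eq:main}
V^{\pi^*}(s_0)-V^{\pi_\theta}(s_0)\le
\frac{1}{|\gS(s_0)|\,C_\lambda^{\pi_\theta}(s_0)}\,\frac{\epsilon^2}{2\lambda}
+\lambda H\log\frac{|\gA|}{|\gA_H^*(s_0)|^{1/H}}.
\end{equation}
\end{proposition}

Replacing $|\gS(s_0)|$ by $1$ in \eqref{eq:main} weakens the bound and gives Proposition 2 of \citet{shen2025}.

\textbf{Likelihood ratio increments give the direction.} To compare $\pi_\theta$ with a policy $\pi'$ on the query $s_0$, we perturb the logits by
\begin{equation}\label{eq:v}
v_{s,a}\coloneqq\frac{q(sa)}{p(sa)}-\frac{q(s)}{p(s)}
=\frac{q(s)}{p(sa)}\big(\pi'(a|s)-\pi_\theta(a|s)\big)
\end{equation}
for $s\in\gS(s_0)$, and set $v_{s,a}=0$ on other states. The first expression telescopes along a response, so the response distribution moves with velocity $q-p$. The derivative of the objective along $v$ is therefore the value gap plus $\lambda$ times a KL divergence. The second expression shows that this divergence controls $\|v\|^2$. Completing the square then gives the first term of \eqref{eq:main}.

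\section{Conclusion and future directions}
We proved both suboptimality bounds of \citet{shen2025} from one explicit logit direction, and improved the regularized bound by the size of the token tree. The remaining constant still involves probabilities of whole responses, which are typically very small. The argument also needs every logit to be freely adjustable. It would be useful to extend it to shared parameters, where $v$ can be realized only approximately, and to the clamped entropy, whose token set changes with the policy.

\begin{thebibliography}{99}
\bibitem[Agarwal et~al.(2021)]{agarwal2021}
A.~Agarwal, S.~M. Kakade, J.~D. Lee, and G.~Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. \emph{Journal of Machine Learning Research}, 22, 2021.

\bibitem[Bai et~al.(2022)]{bai2022}
Y.~Bai, C.~Jin, S.~Mei, Z.~Song, and T.~Yu. Efficient $\Phi$-regret minimization in extensive-form games via online mirror descent. arXiv:2205.15294, 2022.

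\bibitem[Bhandari and Russo(2024)]{bhandari2024}
J.~Bhandari and D.~Russo. Global optimality guarantees for policy gradient methods. \emph{Operations Research}, 2024. arXiv:1906.01786.

\bibitem[Chen et~al.(2026)]{chen2026}
Z.~Chen, D.~\v{S}i\v{s}ka, and \L.~Szpruch. Global linear convergence of entropy-regularized softmax policy gradient beyond tabular MDPs. arXiv:2605.24939, 2026.

\bibitem[Dai et~al.(2026)]{dai2026}
Q.~Dai, Y.~Liu, and Z.~Wen. High-probability global convergence of stochastic PPO-Clip with regularized policy objectives. arXiv:2612.14570, 2026.

\bibitem[Fatkhullin et~al.(2024)]{fatkhullin2024}
I.~Fatkhullin, N.~He, and Y.~Hu. Stochastic optimization under hidden convexity. arXiv:2401.00108, 2024.

\bibitem[Kakade and Langford(2002)]{kakade2002}
S.~Kakade and J.~Langford. Approximately optimal approximate reinforcement learning. In \emph{ICML}, 2002.

\bibitem[Labbi et~al.(2026)]{labbi2026}
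S.~Labbi, D.~Tiapkin, P.~Mangold, and E.~Moulines. Beyond softmax and entropy: Convergence rates of policy gradients with $f$-SoftArgmax parameterization \& coupled regularization. arXiv:2601.12604, 2026.

\bibitem[Mei et~al.(2020)]{mei2020}
J.~Mei, C.~Xiao, C.~Szepesv\'ari, and D.~Schuurmans. On the global convergence rates of softmax policy gradient methods. In \emph{ICML}, 2020. arXiv:2005.06392.

\bibitem[Shen(2025)]{shen2025}
H.~Shen. On entropy control in LLM-RL algorithms. arXiv:2509.03493, 2025. In \emph{ICLR}, 2026.

\bibitem[Sutton et~al.(1999)]{sutton1999}
R.~S. Sutton, D.~McAllester, S.~Singh, and Y.~Mansour. Policy gradient methods for reinforcement learning with function approximation. In \emph{NeurIPS}, 1999.

\bibitem[Williams and Peng(1991)]{williams1991}
R.~J. Williams and J.~Peng. Function optimization using connectionist reinforcement learning algorithms. \emph{Connection Science}, 3, 1991.

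\bibitem[Zhang et~al.(2020)]{zhang2020}
J.~Zhang, A.~Koppel, A.~S. Bedi, C.~Szepesv\'ari, and M.~Wang. Variational policy gradient method for reinforcement learning with general utilities. arXiv:2007.02151, 2020.

\bibitem[Zhang et~al.(2026)]{zhang2026}
Y.~Zhang, Y.~Murthy, L.~Shi, and A.~Wierman. Finite-sample convergence in networked average reward MARL: Decentralization pitfalls and entropy remedies. arXiv:2611.04072, 2026.
\end{thebibliography}

\appendix
\section{Appendix}
\subsection{Preliminary lemma}
Fix a query $s_0$, and write $\KL(q\|p)=\sum_yq(y)\log\big(q(y)/p(y)\big)$.

\begin{lemma}[Derivative toward a policy]\label{lem:direction}
For any $\lambda\ge0$ and any policy $\pi'$, the direction $v$ in \eqref{eq:v} satisfies
\[
V_\lambda^{\pi'}(s_0)-V_\lambda^{\pi_\theta}(s_0)
=|\gD|\,\big\langle\nabla V_\lambda^{\pi_\theta}(\gD),v\big\rangle-\lambda\KL(q\|p).
\]
\end{lemma}
\begin{proof}
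Let $\partial_v$ denote differentiation in $\theta$ along the fixed vector $v$. The second expression in \eqref{eq:v} gives $\sum_b\pi_\theta(b|s)v_{s,b}=0$, so
\[
\partial_v\log\pi_\theta(a|s)=v_{s,a}-\sum_b\pi_\theta(b|s)v_{s,b}=v_{s,a}.
\]
Summed along a response $y$, the first expression in \eqref{eq:v} telescopes to $\partial_v\log p(y)=q(y)/p(y)-1$. That is, $\partial_vp(y)=q(y)-p(y)$. Differentiating \eqref{eq:value} and using $\sum_y(q(y)-p(y))=0$, we get
\[
\partial_vV_\lambda^{\pi_\theta}(s_0)
=\sum_y\big(q(y)-p(y)\big)\big(R(y)-\lambda\log p(y)\big)
=V_\lambda^{\pi'}(s_0)+\lambda\KL(q\|p)-V_\lambda^{\pi_\theta}(s_0).
\]
The left side equals $|\gD|\,\partial_vV_\lambda^{\pi_\theta}(\gD)$, because $v$ vanishes on the trees of the other queries.
\end{proof}

\subsection{Proof of Proposition \ref{prop:unreg}}
\begin{proof}
(I) For $s\in\gS(s_0)$, the logits $\theta_{s,\cdot}$ enter $V^{\pi_\theta}(s_0)$ only through the factors $\pi_\theta(b|s)$ in $p(s)\sum_b\pi_\theta(b|s)m(sb)$. Therefore
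\[
\Big|\frac{\partial V^{\pi_\theta}(s_0)}{\partial\theta_{s,a}}\Big|
=p(sa)\Big|\sum_{b\ne a}\pi_\theta(b|s)\big(m(sa)-m(sb)\big)\Big|
\le L\,p(sa)\big(1-\pi_\theta(a|s)\big)
\le-L\,p(sa)\log\pi_\theta(a|s).
\]
Sum over $(s,a)$, average over queries, and use $\|\cdot\|\le\|\cdot\|_1$.

(II) Let $y^*$ maximize $p$ on $\gA_H^*(s_0)$. Apply Lemma~\ref{lem:direction} with $\lambda=0$ and a policy $\pi'$ that always generates $y^*$. Adding a constant to the logits of a state does not change the policy, so the term $q(s)/p(s)$ in $v$ contributes nothing to the inner product. The remaining vector $\big(q(sa)/p(sa)\big)_{s,a}$ has $H$ nonzero entries, each at most $1/p(y^*)$. By Cauchy--Schwarz, the gap is at most $|\gD|\,\epsilon\sqrt H/p(y^*)=\epsilon/C^{\pi_\theta}(s_0)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:reg}}\label{app:reg}
\begin{proof}
Take $\pi'=\pi_\lambda^*$, and let $K=\max_{s\in\gS(s_0),\,a}\,q(s)/p(sa)^2$. By \eqref{eq:constants},
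\[
|\gD|^2K=\frac1{|\gS(s_0)|\,C_\lambda^{\pi_\theta}(s_0)}.
\]
Since $(x\log x)''\ge1$ on $(0,1]$, Taylor's theorem gives $x\log(x/z)\ge x-z+\frac12(x-z)^2$ for $x\in[0,1]$ and $z\in(0,1]$. We expand $\log(q(y)/p(y))$ over tokens and apply this inequality. The linear terms cancel at each state, so
\begin{equation}\label{eq:kl}
\KL(q\|p)=\sum_{s,a}q(s)\,\pi'(a|s)\log\frac{\pi'(a|s)}{\pi_\theta(a|s)}
\ge\frac12\sum_{s,a}q(s)\big(\pi'(a|s)-\pi_\theta(a|s)\big)^2
\ge\frac{\|v\|^2}{2K},
\end{equation}
where the last step uses the second expression in \eqref{eq:v}. Lemma~\ref{lem:direction}, Cauchy--Schwarz and completing the square now give
\begin{equation}\label{eq:pl}
V_\lambda^{\pi_\lambda^*}(s_0)-V_\lambda^{\pi_\theta}(s_0)
\le|\gD|\,\epsilon\,\|v\|-\frac{\lambda\|v\|^2}{2K}
\le\frac{|\gD|^2K\epsilon^2}{2\lambda}.
\end{equation}
The bias follows by comparing entropies, as in \citet{shen2025}. The policy $\pi_\lambda^*$ does at least as well as the uniform distribution on $\gA_H^*(s_0)$, and no distribution on responses has entropy above $H\log|\gA|$. Thus
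\[
V_\lambda^{\pi_\lambda^*}(s_0)\ge V^{\pi^*}(s_0)+\lambda\log|\gA_H^*(s_0)|,
\qquad
V_\lambda^{\pi_\theta}(s_0)\le V^{\pi_\theta}(s_0)+\lambda H\log|\gA|.
\]
Substituting these into \eqref{eq:pl} gives \eqref{eq:main}.
\end{proof}

\subsection{Toy examples for Sections \ref{sec:prelim} and \ref{sec:bounds}}\label{app:toy}
These examples concern the hypotheses and are not used in the proofs. In both, $\gA=\{a,b\}$.

\textbf{Proposition \ref{prop:unreg}(I) depends on the reward scale.} Take one query and $H=4$. Give reward $1$ at every step if the first token is $a$, and $0$ otherwise. Let the first token be uniform and let the later tokens approach deterministic choices. The gradient in the two root logits is $(1,-1)$, so $\|\nabla V^{\pi_\theta}(\gD)\|\ge\sqrt2$. However, $2\gH(\pi_\theta)\to2\log2<\sqrt2$.

\textbf{Proposition \ref{prop:reg} needs disjoint trees.} Take $H=2$, $\lambda=1/100$ and $\gD=\{x,xa\}$, so that both queries use the state $xa$. Set $r(x,b)=1/4$, $r(xa,a)=3/4$ and $r(xab,\cdot)=1$, with all other rewards zero. Write $u=\pi(a|x)$ and $w=\pi(a|xa)$. Keep the policy uniform at the other states, where the gradient then vanishes. We have
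\[
V^\pi(x)=\frac{1-u}4+\frac{3uw}4,\qquad
2V^\pi(\gD)=\frac54-\frac{u+w}4+\frac{3uw}4.
\]
The second function is maximized at $u=w=1$, so $V^{\pi^*}(x)=3/4$.

Now maximize $V_\lambda^\pi(\gD)$ over $(u,w)\in[0,1/4]^2$. On the edges $u=1/4$ and $w=1/4$, the value $2V^\pi(\gD)$ is at least $1/16$ below its value at the origin, while $2\lambda\gH(\pi)\le4\lambda\log2<1/16$. On the edges $u=0$ and $w=0$, the entropy has infinite inward slope. The maximizer is therefore interior, and it is a softmax policy with zero gradient. Its value on $x$ is at most $1/4$, so its suboptimality is at least $1/2$. With $\epsilon=0$, the claimed bound would be at most $2\lambda\log2<1/2$.

\end{document}
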